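\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Ind}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\sJ}{\mathsf{J}}
\newcommand{\sK}{\mathsf{K}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\m}{\mathcal}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{pf}[1][Proof]{\par\noindent\textbf{#1.} }{\hfill$\blacksquare$\par\medskip}

\begin{document}
\title{The Expected Distortion of Binary Joint Source-Channel Coding: A Two-Thirds Law Near Matched Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the transmission of $m$ i.i.d.\ uniform bits over $n$ uses of a binary symmetric channel with a fixed crossover probability in $(0,1/2)$, under expected Hamming distortion. Assume that $n/m$ stays away from zero and below, and away from, the threshold for lossless transmission. We determine the gap between the best distortion and the Shannon limit, up to a factor $1+o(1)$, whenever the mismatch $r=n-m$ satisfies $|r|\to\infty$, however slowly compared with $m$. A transition occurs when $|r|$ is of order $m^{3/4}(\log m)^{1/4}$. Well below it, the excess number of bit errors is an explicit constant times $(r^2\log|r|)^{1/3}$, regardless of $m$, and is attained by sending most bits uncoded. Above it, the excess is an explicit constant times $\sqrt{n\log n}$, and is attained by separation. The converse rests on a dimension-free stability theorem: every good code for this problem is close to a combination of uncoded and digital transmission.
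\end{abstract}

\section{Introduction}
\label{sec:intro}

A binary symmetric source can be sent over a binary symmetric channel (BSC) at the Shannon limit in two very different ways. If the number $m$ of source bits equals the number $n$ of channel uses, uncoded transmission meets the limit exactly at every blocklength. This is the basic example of the matching conditions of Gastpar, Rimoldi and Vetterli~\cite{grv03}. For any bandwidth ratio $\rho=n/m$, one may instead quantize the source and protect the index with a channel code. This separation scheme meets the limit only as $n\to\infty$. The subject of this paper is the smallest possible gap $\Delta^*(m,n)$ between the expected bit error rate and the Shannon limit.

For the probability of excess distortion, the second-order asymptotics of joint source-channel coding (JSCC) are known~\cite{wik11,kv13}. Expected distortion is less well understood, because good and bad channel realizations may compensate for each other. Over a noiseless channel the gap is $\m{O}(\log n/n)$~\cite{zyw97}. For noisy channels, Pilc~\cite{pilc68} gave a lower bound of order $1/n$ and an upper bound of order $\sqrt{\log n/n}$.

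The strongest converse that we know of, and the closest earlier work, is due to Kochman, Ordentlich and Polyanskiy~\cite{kop20}. By a reduction to source broadcasting, in the spirit of~\cite{rfz06}, they proved that $\Delta^*=\Omega(n^{-1/2})$ in the binary problem, for each fixed $\rho>1$ at which the Shannon limit is positive. They left open the correct order and the case $\rho<1$. Their coefficient also vanishes as $\rho\to1$, so their bound does not describe how the gap emerges from its value of zero at $n=m$.

We determine $\Delta^*(m,n)$ asymptotically, with its constant, uniformly in the mismatch $r=n-m$, provided that $|r|\to\infty$ and the Shannon limit stays away from $0$ and $1/2$. If $|r|$ is much smaller than $m^{3/4}(\log m)^{1/4}$, then
\begin{align}
m\Delta^*(m,n)\sim\frac{1}{\log\frac{1-\delta}{\delta}}\left(\frac92\,C^2r^2\log|r|\right)^{1/3},\label{eq:law}
\end{align}
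where $\delta$ is the crossover probability and $C$ is the capacity.\footnote{All logarithms are natural.} To attain~\eqref{eq:law}, one codes only about $|r|^{4/3}$ of the bits and sends the others uncoded. We also find the crossover curve at the scale $m^{3/4}(\log m)^{1/4}$. Beyond it, coding the whole block is asymptotically optimal. In particular, the exact order for fixed $\rho\ne1$ is $\sqrt{\log n/n}$.

The difficulty in the converse is that $m$ may be arbitrarily large compared with $r$. Error terms such as $\sqrt m$, or even $\log m$, would then exceed the quantity being bounded. Moreover, the coded positions need not form a fixed set, since a code may choose them according to the source. We therefore prove a structure theorem whose error is proportional to the excess distortion of the code and has no other dependence on $m$ and $n$. It splits an arbitrary code into an uncoded part and a digital part, and the split may depend on the source. A small digital part cannot absorb the mismatch efficiently, whereas a large one pays more for the fluctuations of the noise. Balancing these two costs gives~\eqref{eq:law}.

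Section~\ref{sec:results} states the main result and the structure theorem, and outlines the argument. Sections~\ref{sec:replica} and~\ref{sec:structure} prove the structure theorem. The main result is proved in Section~\ref{sec:main}, and Section~\ref{sec:discuss} discusses its scope. Two lemmas are proved in the appendices.

\section{Main Result and Main Technical Tool}
\label{sec:results}

We represent bits by $\pm1$. We write $d_H$ for the Hamming distance, $h_b$ for the binary entropy function, and $D_0(R)=h_b^{-1}(\log2-R)\in(0,1/2)$ for the distortion-rate function of a uniform bit, where $0<R<\log 2$. For $0<p<1/2$ let $\theta_p=1-2p$ and $\lambda_p=\log\frac{1-p}{p}$, so that $\theta_p=\tanh(\lambda_p/2)$. Fix $0<\delta<1/2$ and set
\begin{align*}
\theta=\theta_\delta,\qquad \mu=\lambda_\delta,\qquad C=\log2-h_b(\delta),\qquad V=\delta(1-\delta)\mu^2 .
\end{align*}

\begin{definition}\label{def:problem}
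A code is a pair of maps $x:\{\pm1\}^m\to\{\pm1\}^n$ and $f:\{\pm1\}^n\to\{\pm1\}^m$. The source $S$ is uniform on $\{\pm1\}^m$, the channel input is $X=x(S)$, and the output is $Y_j=X_jZ_j$. The $Z_j$ are i.i.d.\ signs, independent of $S$, with $\Pr(Z_j=-1)=\delta$. For $\rho=n/m<(\log2)/C$ we put $D=D_0(\rho C)$, $\lambda=\lambda_D$, and
\begin{align*}
\Delta^*(m,n)\triangleq\frac1m\min_{x,f}\E\, d_H(S,f(Y))-D .
\end{align*}
\end{definition}

Let $r=n-m\neq 0$, and let $k_1>1$ be the solution of $k_1^3\log k_1=C^4r^4/V^3$. For large $|r|$, define
\begin{subequations}
\begin{align}
k_*&\triangleq\min\{k_1,m\},\\
\Phi(m,n)&\triangleq\frac{C^2r^2}{2V}\left(\frac1{k_*}-\frac1m\right)+\sqrt{V(k_*+r)\log k_*}\,.\label{eq:Phi}
\end{align}
\end{subequations}

\begin{theorem}\label{thm:main}
Fix $0<\delta<1/2$ and $0<\rho_-\le1\le\rho_+<(\log2)/C$. There are constants $c$ and $r_0$, depending only on $\delta,\rho_-,\rho_+$, such that for all $m,n$ with $\rho_-\le n/m\le\rho_+$ and $|r|\ge r_0$,
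\begin{align}
\left|\frac{\lambda m\,\Delta^*(m,n)}{\Phi(m,n)}-1\right|\le c\,\frac{\log\log|r|}{\log|r|}.
\end{align}
\end{theorem}

The formula has three regimes.

\begin{corollary}\label{cor:regimes}
Let $r_c=(Vm)^{3/4}(\log m)^{1/4}/C$. Consider any sequence of pairs $(m,n)$ with $\rho_-\le n/m\le\rho_+$ and $|r|\to\infty$.
\begin{enumerate}
\item If $|r|/r_c\to0$, then~\eqref{eq:law} holds.
\item If $|r|/r_c\to a\in(0,1]$, then
\[ m\Delta^*\sim\frac{3a^{2/3}-a^2}{2\mu}\sqrt{Vm\log m}. \]
\item If $|r|\ge r_c$, and in particular if $\rho\ne1$ is fixed, then
\[ \Delta^*=\frac{\rho}{\lambda}\sqrt{\frac{V\log n}{n}}+\m{O}\left(\frac{\log\log n}{\sqrt{n\log n}}\right). \]
\end{enumerate}
\end{corollary}

From now on $\rho_-\le n/m\le\rho_+$, so $D$ is bounded away from $0$ and $1/2$. The letter $c$ denotes a positive constant that depends only on $\delta,\rho_-,\rho_+$ and may change from one occurrence to the next. The same convention applies to $\m{O}(\cdot)$ and $\asymp$.

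\subsection{Outline of the Reduction to Two Divergences}

Fix a code, and let $P$ be the law of $(S,Y)$. Let $A=d_H(S,f(Y))$ be the number of decoding errors and $B=d_H(X,Y)$ the number of channel errors. A set in the subscript of $A$ or $B$ restricts the count to that set. With $Q_p(s|\hat s)=\prod_i\frac12(1+\theta_ps_i\hat s_i)$ and $\imath(y)=\log(2^nP(y))$, define the nonnegative divergences
\begin{align*}
\sJ\triangleq\E\,\imath(Y),\qquad \sK_p\triangleq\E\log\frac{P(S|Y)}{Q_p(S|f(Y))},\qquad \sK\triangleq\sK_D .
\end{align*}
Direct substitution gives
\begin{align}
L_p\triangleq\log\frac{P(S,Y)}{2^{-n}Q_p(S|f(Y))}=nC-m(\log2-h_b(p))+\lambda_p(A-mp)-\mu(B-n\delta),\label{eq:L}
\end{align}
and $\E L_p=\sJ+\sK_p$. At $p=D$ this reads
\begin{align}
\lambda(\E A-mD)=\sJ+\sK.\label{eq:gap}
\end{align}
Identity~\eqref{eq:gap} is the familiar slack in Shannon's converse. Its two terms vanish under the matching conditions of~\cite{grv03}.

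To see where~\eqref{eq:Phi} comes from, suppose that $m-k$ bits are sent uncoded and the other $k$ are sent digitally over $k+r$ channel uses. The two groups then have different distortions, which contributes about $\frac{C^2r^2}{2V}(\frac1k-\frac1m)$ to $\sK$. A channel decoding error costs order $k$ bit errors, so its probability should be about $k^{-1/2}$. The resulting back-off from capacity contributes about $\sqrt{V(k+r)\log k}$ to $\sJ$. The best choice is $k\approx k_*$. For the converse, we must identify the two groups in an arbitrary code.

\subsection{The Structure of Good Codes}

Let $S'$ be a second sample from $P(\cdot|Y)$, independent of $S$ given $Y$, and let $X'=x(S')$.

\begin{definition}
Let $\m{L}$ consist of the functions $y\mapsto\pm1$ and $y\mapsto\pm y_j$, $j\in[n]$. A \emph{pattern} is an element $u\in\m{L}^m$, which we also view as a map from $\{\pm1\}^n$ to $\{\pm1\}^m$. We let $N(u)\subseteq[m]$ index its nonconstant entries, and $T(u)\subseteq[n]$ index the coordinates on which no entry depends. A pattern is \emph{proper} if no two entries depend on the same coordinate. In that case $|T(u)|=n-|N(u)|$.

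A \emph{source-dependent} pattern $U$ is a function of $S$ with values in $\m{L}^m$. The same function of $S'$ is denoted by $U'$, and $e(U)\triangleq\E\,d_H(f(Y),U(Y))$.
\end{definition}

\begin{theorem}\label{thm:structure}
For every code with $\rho_-\le n/m\le\rho_+$, there is a proper source-dependent pattern $U$ for which each of the following quantities is at most $c\,\sK$:
\begin{subequations}\label{eq:five}
\begin{align}
&\E\,d_H(f(Y),U(Y)),\label{eq:a}\\
&\E\,d_H(U,U'),\label{eq:b}\\
&\E\,\#\{j\in T(U):X_j\ne X'_j\},\label{eq:c}\\
&\E\,\#\{i\in N(U):U_i(X)\ne S_i\},\label{eq:d}\\
&(\delta-D)^2\,\E|N(U)|.\label{eq:e}
\end{align}
\end{subequations}
\end{theorem}

Up to $\m{O}(\sK)$ exceptional coordinates on average, the theorem says the following. By~\eqref{eq:a} and~\eqref{eq:d}, the bits in $N(U)$ are sent uncoded. By~\eqref{eq:c}, the remaining channel inputs can be recovered from $Y$, as in a digital code. By~\eqref{eq:b}, the receiver knows the split. The last bound limits the size of the uncoded part when $\rho\neq1$.

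Section~\ref{sec:replica} shows that all five bounds follow once the first is known. The first is proved in Section~\ref{sec:structure} by a self-improving estimate. If the decoder is within $e$ of a pattern, then the posterior means of the source bits have gradients controlled by $e$. An isoperimetric inequality then shows that the decoder is within $e/2+\m{O}(\sK)$ of a pattern.

\section{Comparing Two Posterior Samples}
\label{sec:replica}

We repeatedly use the fact that $(S,S',Y)$ and $(S',S,Y)$ have the same law, known in statistical physics as the Nishimori identity~\cite{nishimori01}. Let $y^{\oplus J}$ denote $y$ with the signs in $J\subseteq[n]$ reversed. Then
\begin{align}
P(s,y^{\oplus J})=P(s,y)\exp\Big(-\mu\sum_{j\in J}y_jx_j(s)\Big).\label{eq:flip}
\end{align}
Thus one reversal changes $P(s,y)$ and $P(y)$ by a factor of at most $e^{\mu}$.

\subsection{Three Basic Estimates}

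Put $M_i=\E[S_i|Y,S_{<i}]$ and $W_i=S_if_i(Y)$.

\begin{lemma}\label{lem:predict}
We have $\sum_i\E(M_i-\theta_Df_i(Y))^2\le2\sK$. If each $v_i$ is a function of $(Y,S',S_{<i})$, then
\begin{align*}
\Big|\E\sum_i(W_i-\theta_D)v_i\Big|\le\Big(2\sK\,\E\sum_iv_i^2\Big)^{1/2}.
\end{align*}
\end{lemma}

\begin{pf}
The first claim follows from the chain rule for $\sK$ and Pinsker's inequality. For the second, condition the $i$th term on $(Y,S',S_{<i})$, which replaces $S_i$ by $M_i$, and apply the Cauchy--Schwarz inequality.
\end{pf}

\begin{lemma}\label{lem:agree}
Every source-dependent pattern satisfies $\E\,d_H(U,U')\le c\,e(U)$.
\end{lemma}

\begin{pf}
Fix $i$. By symmetry, $\Pr(U_i(Y)\ne U_i'(Y))\le2\Pr(f_i(Y)\ne U_i(Y))$. If two distinct members of $\m{L}$ agree at some point, there is a coordinate on which exactly one of them depends. For each pair $(s,s')$ whose $i$th pattern entries are of this kind, fix such a coordinate $j(s,s')$. The map $(s,s',y)\mapsto(s,s',y^{\oplus j(s,s')})$ is injective, and turns agreement at $y$ into disagreement. It changes the probability $P(s,y)P(s',y)/P(y)$ by a factor of at most $e^{3\mu}$. Hence $\Pr(U_i\ne U_i')\le(1+e^{3\mu})\Pr(U_i(Y)\ne U_i'(Y))$. Now sum over $i$.
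\end{pf}

The next lemma transfers information about the decoder to the encoder.

\begin{lemma}\label{lem:exchange}
Let $U$ be a source-dependent pattern and let $I\subseteq[m]$. Given $(Y,S_{I^c})$, let $\tilde S$ be an independent copy of $S$, with codeword $\tilde X$ and pattern $\tilde U$. Let $b_j(u,s)$ be the coefficient of $y_j$ in $\sum_{i\in I}s_iu_i(y)$. Then
\begin{align}
\E\sum_j\left(\tanh\frac{\mu X_j+\lambda b_j(U,\tilde S)}2-\tanh\frac{\mu\tilde X_j+\lambda b_j(\tilde U,S)}2\right)^2\le8\Big(\sK+\lambda\sum_{i\in I}\Pr(f_i(Y)\ne U_i(Y))\Big).\label{eq:exchange}
\end{align}
\end{lemma}

\begin{pf}
Write the right side as $8\kappa$. Given $S=s$, with pattern $u$, the law of $(Y,\tilde S_I)$ is $P(y|s)P(\tilde s_I|y,s_{I^c})$. Compare it with the reference law $P(y|s)Q_D(\tilde s_I|u_I(y))$. The divergence between them, averaged over $s$, is
\begin{align*}
\E\log\frac{P(\tilde S_I|Y,S_{I^c})}{Q_D(\tilde S_I|f_I(Y))}+\E\log\frac{Q_D(\tilde S_I|f_I(Y))}{Q_D(\tilde S_I|U_I(Y))}\le\kappa .
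\end{align*}
Indeed, the first term is at most $\sK$ by the chain rule, since $(\tilde S,Y)$ has law $P$. In the second, each disagreement between $f_i(Y)$ and $U_i(Y)$ contributes at most $\lambda$.

As a function of $y$, the reference law is proportional to $\exp(\frac12\sum_jy_j(\mu x_j(s)+\lambda b_j(u,\tilde s)))$. So under this law, the $Y_j$ are independent given $(s,\tilde s)$, and their means are the first hyperbolic tangents in~\eqref{eq:exchange}. The divergence from a product measure is at least the sum of the marginal divergences. The chain rule and Pinsker's inequality therefore give
\begin{align*}
\E\sum_j\left(\E[Y_j|S,\tilde S]-\tanh\frac{\mu X_j+\lambda b_j(U,\tilde S)}2\right)^2\le2\kappa .
\end{align*}
The same bound holds with $S$ and $\tilde S$ exchanged, and this exchange leaves $\E[Y_j|S,\tilde S]$ unchanged. The triangle inequality completes the proof.
\end{pf}

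\subsection{From the Decoder to the Whole Code}

Fix a small $\tau>0$, depending only on $\delta,\rho_-,\rho_+$, such that $\lambda\ge2\tau$ throughout the range of $\rho$. Further smallness conditions appear below and involve only $\delta$. We distinguish the \emph{near case} $|\lambda-\mu|\le2\tau$ from the \emph{far case} $|\lambda-\mu|>2\tau$. In the near case, let $e^*$ be the minimum of $e(U)$ over all source-dependent patterns. In the far case, let $e^*$ be the minimum over those with $N(U)=\emptyset$.

\begin{proposition}\label{prop:transfer}
There is a proper source-dependent pattern for which all five quantities in~\eqref{eq:five} are at most $c(e^*+\sK)$.
\end{proposition}

\begin{pf}
Let $U$ attain $e^*$. In the far case it is already proper. In the near case we first make it proper.

Call $(p,i)$, with $p<i$, a \emph{link} of a pattern if entries $p$ and $i$ depend on the same coordinate and no entry between them does. Let $\nu$ be the expected number of links of $U$. Put $\psi(a,b)=ab-(a+b)/\theta+1$. For a link of $U$ at coordinate $j$, we have $S_pU_p(Y)=aZ_j$ and $S_iU_i(Y)=bZ_j$, where the signs $a,b$ are functions of $S$. Hence
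\begin{align*}
\E[\psi(S_pU_p(Y),S_iU_i(Y))\,|\,S]=(1-a)(1-b)\ge0 .
\end{align*}
Each index belongs to at most two links, and changing one entry of a pattern creates or destroys at most six links. By Lemma~\ref{lem:agree}, it follows that
\begin{align}
\E\sum_{(p,i)\text{ link of }U'}\psi(W_p,W_i)\ge-c\,e^*.\label{eq:links}
\end{align}
On the other hand,
\begin{align*}
\psi(W_p,W_i)=\psi(\theta_D,\theta_D)+(W_i-\theta_D)(W_p-1/\theta)+(W_p-\theta_D)(\theta_D-1/\theta).
\end{align*}
Since $\psi(\theta,\theta)=\theta^2-1$, we have $\psi(\theta_D,\theta_D)\le-(1-\theta^2)/2$ for small $\tau$. By Lemma~\ref{lem:predict}, the left side of~\eqref{eq:links} is at most $-(1-\theta^2)\nu/2+c\sqrt{\sK\nu}$. Thus $\nu\le c(e^*+\sK)$. For every link $(p,i)$, replace $U_i$ by the constant $1$. The new pattern, which we again call $U$, is proper and has $e(U)\le e^*+\nu$.

In both cases we have now bounded~\eqref{eq:a}, and Lemma~\ref{lem:agree} bounds~\eqref{eq:b}. For the rest, apply Lemma~\ref{lem:exchange} with $I=[m]$, so that $\tilde S=S'$.

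Every $j\in T(U)\cap T(U')$ with $X_j\ne X_j'$ contributes $4\theta^2$ to the sum in~\eqref{eq:exchange}. Also $|T(U)\setminus T(U')|\le d_H(U,U')$. This bounds~\eqref{eq:c}.

Let $H=\{i\in N(U'):U_i'(X')\ne S_i'\}$, so that~\eqref{eq:d} equals $\E|H|$. Suppose that $i\in H$, that $S_i\ne S_i'$, and that $U_i$ and $U_i'$ are the same function $y\mapsto\sigma y_j$. With $a=\sigma S_i'$, the two arguments of $\tanh$ in~\eqref{eq:exchange} are $(\mu X_j+\lambda a)/2$ and $-(\mu+\lambda)a/2$. They are bounded and differ by at least $\lambda$, so $j$ contributes at least $1/c$. Distinct $i$ give distinct $j$, because $U'$ is proper. Together with the bound on~\eqref{eq:b}, this shows that $\E\#\{i\in H:S_i\ne S_i'\}\le c(e^*+\sK)$. Lemma~\ref{lem:predict} with $v_i=f_i(Y)S_i'\Ind\{i\in H\}$ now gives
\begin{align*}
\E|H|-c(e^*+\sK)\le\E\sum_{i\in H}S_iS_i'\le\theta_D\E|H|+\sqrt{2\sK\,\E|H|}.
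\end{align*}
Since $1-\theta_D\ge1/c$, this bounds~\eqref{eq:d}.

Finally, $\E\sum_{i\in N(U)}S_iU_i(Y)=\theta\,\E\sum_{i\in N(U)}S_iU_i(X)$. The bounds on~\eqref{eq:a}, \eqref{eq:b} and~\eqref{eq:d} then imply that $\E\sum_{i\in N(U')}W_i=\theta\,\E|N(U)|+\m{O}(e^*+\sK)$. Lemma~\ref{lem:predict} with $v_i=\Ind\{i\in N(U')\}$ yields
\[ |\theta-\theta_D|\,\E|N(U)|\le\sqrt{2\sK\,\E|N(U)|}+c(e^*+\sK), \]
which bounds~\eqref{eq:e}.
\end{pf}

\section{Proof of Theorem~\ref{thm:structure}}
\label{sec:structure}

By Proposition~\ref{prop:transfer}, it remains to prove that $e^*\le c\,\sK$.

\subsection{A Bound on the Posterior Covariances}

Let $\m{F}_i$ be generated by $(Y,S',S_{<i})$, and write $\Cov_i$ for covariance given $\m{F}_i$. Define
\begin{align*}
\gamma_{ij}=\Cov_i(S_i,X_j)=\Cov(S_i,X_j|Y,S_{<i}),\qquad q_i=\sum_j\gamma_{ij}^2 .
\end{align*}
For any random variable $\varphi$, the Cauchy--Schwarz inequality bounds $\Cov_l(S_l,\varphi)^2$ by the conditional second moment of $\E[\varphi|\m{F}_{l+1}]-\E[\varphi|\m{F}_l]$. These increments are orthogonal, so
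\begin{align}
\E\Big[\sum_{l\ge i}\Cov_l(S_l,\varphi)^2\,\Big|\,\m{F}_i\Big]\le\Var(\varphi|\m{F}_i).\label{eq:bessel}
\end{align}
An uncoded bit has $q_i$ of order one. The next lemma discards that contribution, and this is why our estimates do not depend on $m$.

\begin{lemma}\label{lem:budget}
$\sum_i\E(q_i-2)_+\le c(e^*+\sK)$.
\end{lemma}

\begin{pf}
Take $U$ from Proposition~\ref{prop:transfer}. Set $\bar X_j=X_j'$ if $j\in T(U')$, and $\bar X_j=\sigma S_l$ if $U'_l$ is the function $y\mapsto\sigma y_j$. By symmetry and the bounds on~\eqref{eq:b}--\eqref{eq:d}, we have $\E\,d_H(X,\bar X)\le c(e^*+\sK)$. The covariance $\Cov_i(S_i,S_l)$ is zero for $l<i$ and at most one for $l=i$. For $l>i$ it equals $\Cov_i(S_i,M_l-\theta_Df_l(Y))$. Therefore
\begin{align*}
q_i\le2\sum_j\Cov_i(S_i,X_j-\bar X_j)^2+2+2\sum_{l>i}\Cov_i(S_i,M_l-\theta_Df_l(Y))^2 .
\end{align*}
By~\eqref{eq:bessel} and Lemma~\ref{lem:predict}, $\sum_i\E(q_i-2)_+\le8\,\E\,d_H(X,\bar X)+4\sK$.
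\end{pf}

\subsection{An Isoperimetric Step}

For $g:\{\pm1\}^n\to\mathbb{R}$, let $\partial_jg(y)=y_j(g(y)-g(y^{\oplus j}))/2$, and let $|\nabla g|$ be the Euclidean norm of $(\partial_jg)_j$. The points $y$ and $y^{\oplus j}$ are called neighbors.

\begin{lemma}\label{lem:iso}
Let $\pi$ be a product measure on $\{\pm1\}^n$ whose coordinate means are $\pm\theta$. Let $h:\{\pm1\}^n\to\{\pm1\}$ and $g:\{\pm1\}^n\to[-1,1]$ agree outside a set $\m{A}$. Suppose that each $y\notin\m{A}$ has at most one neighbor $y'\notin\m{A}$ with $h(y')\ne h(y)$. Then some $u\in\m{L}$ satisfies
\begin{align*}
\pi(h\ne u)\le c\,\E_\pi\big[\Ind_{\m{A}}(1+|\nabla g|)\big].
\end{align*}
If no $y\notin\m{A}$ has such a neighbor, then $u$ can be taken constant.
\end{lemma}

The proof is in Appendix~\ref{app:iso}. The last assertion is a form of the isoperimetric inequalities of Margulis~\cite{margulis74} and Talagrand~\cite{talagrand93}. The first adds a conclusion of the type found by Friedgut, Kalai and Naor~\cite{fkn02}.

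Fix $i$ and $s$, and let $\pi=P(\cdot|S=s)$. We regard $M_i$, $\gamma_{ij}$ and $q_i$ as functions of $y$, with $S_{<i}=s_{<i}$. Write $M_i=\tanh(\ell_i/2)$, so that $\ell_i$ is the posterior log-odds of $S_i$. By~\eqref{eq:flip},
\begin{align}
\ell_i(y^{\oplus J})-\ell_i(y)=\log\frac{a_+(J)}{a_-(J)},\qquad a_\pm(J)\triangleq\E\Big[e^{-\mu\sum_{j\in J}y_jX_j}\,\Big|\,Y=y,\ S_{<i}=s_{<i},\ S_i=\pm1\Big].\label{eq:llr}
\end{align}
Since $e^{-\mu y_jX_j}=\cosh\mu-y_jX_j\sinh\mu$, identity~\eqref{eq:flip} also gives
\begin{align}
|M_i(y^{\oplus j})-M_i(y)|\le e^\mu\sinh(\mu)\,|\gamma_{ij}(y)|.\label{eq:grad}
\end{align}
Let $\m{B}_i=\{y:|\ell_i(y)-\lambda f_i(y)|>\tau\}$. Averaging over $s$, Lemma~\ref{lem:predict} gives
\begin{align}
\sum_i\Pr(Y\in\m{B}_i)\le c\,\sK.\label{eq:bad}
\end{align}
Call $(y,j)$ a \emph{jump} if $y,y^{\oplus j}\notin\m{B}_i$ and $f_i(y)\ne f_i(y^{\oplus j})$.

Let $g_i$ be $M_i/\tanh((\lambda-\tau)/2)$, clipped to $[-1,1]$. Then $g_i=f_i$ outside $\m{B}_i$, and $|\nabla g_i|\le c\sqrt{q_i}$ by~\eqref{eq:grad}. We will construct sets $\m{A}_i\supseteq\m{B}_i$ for which Lemma~\ref{lem:iso} applies to $(f_i,g_i)$, with its last assertion applying in the far case. For every $\Theta\ge4$ we have $\sqrt q\,\Ind\{q>\Theta\}\le2(q-2)_+/\sqrt\Theta$. The entries of a source-dependent pattern may be chosen separately for each $(i,s)$. Hence Lemmas~\ref{lem:iso} and~\ref{lem:budget} will give
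\begin{align}
e^*\le c\sqrt\Theta\sum_i\Pr(Y\in\m{A}_i,\ q_i\le\Theta)+\frac{c(e^*+\sK)}{\sqrt\Theta},\label{eq:loop}
\end{align}
with $c$ independent of $\Theta$.

\subsection{The Near Case}

Let $\m{A}_i$ consist of $\m{B}_i$ and all points with at least two jumps. The hypothesis of Lemma~\ref{lem:iso} then holds. In this subsection, $c_0$ denotes constants that depend only on $\delta$, and not on $\tau$. Define
\begin{align*}
\zeta_j(y)=\min_{\sigma=\pm1}\ \max_{v=\pm1}\ \Pr(X_j\ne\sigma v\,|\,Y=y,\ S_{<i}=s_{<i},\ S_i=v).
\end{align*}
By~\eqref{eq:flip}, one reversal changes $\zeta_j$ by a factor of at most $e^{2\mu}$.

Suppose that $(y,j)$ is a jump with $f_i(y)=1$; the other sign is symmetric. Then $\ell_i(y)-\ell_i(y^{\oplus j})\ge2\lambda-2\tau\ge2\mu-6\tau$. Both numbers $a_\pm(\{j\})$ lie in $[e^{-\mu},e^\mu]$, so~\eqref{eq:llr} forces $a_+(\{j\})\le e^{-\mu+6\tau}$ and $a_-(\{j\})\ge e^{\mu-6\tau}$. Under either conditioning in~\eqref{eq:llr}, therefore, $X_j=y_jS_i$ with probability at least $1-c_0\tau$. In particular $\zeta_j(y)\le c_0\tau$.

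If $(y,j')$ is a second jump and $J=\{j,j'\}$, a union bound gives $a_+(J)\le e^{-2\mu}+c_0\tau$ and $a_-(J)\ge e^{2\mu}-c_0\tau$. For small $\tau$ it follows that
\begin{align*}
\ell_i(y^{\oplus J})\le\lambda+\tau-4\mu+c_0\tau<-\lambda-\tau .
\end{align*}
Thus $y^{\oplus J}\in\m{B}_i$, whatever the value of $f_i$ at that point.

For every $y\in\m{A}_i\setminus\m{B}_i$ with $q_i(y)\le\Theta$, choose two of its jumps, and map $y$ to the resulting point $y^{\oplus J}\in\m{B}_i$. We claim that this map is at most $c\Theta^2$-to-one. Fix one preimage $y_0$ of a given point. Any preimage $y$ of the same point is within distance four of $y_0$. So its two chosen coordinates satisfy $\zeta_j(y_0)\le e^{8\mu}c_0\tau\le1/4$, for small $\tau$. For such a $j$, the two conditional means of $X_j$ at $y_0$, given $S_i=\pm1$, differ by at least one. Since $y_0\notin\m{B}_i$,
\[ |\gamma_{ij}(y_0)|\ge\tfrac12\big(1-M_i(y_0)^2\big)\ge1/c . \]
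There are at most $c\Theta$ such coordinates, because $q_i(y_0)\le\Theta$. A preimage is determined by its pair of chosen coordinates, which proves the claim.

The map changes $\pi$-mass by a factor of at most $e^{2\mu}$. Hence $\pi(\m{A}_i\cap\{q_i\le\Theta\})\le c\Theta^2\pi(\m{B}_i)$. By~\eqref{eq:bad} and~\eqref{eq:loop},
\begin{align*}
e^*\le c\Theta^{5/2}\sK+c(e^*+\sK)/\sqrt\Theta .
\end{align*}
Taking $\Theta$ to be a large constant gives $e^*\le c\,\sK$.

\subsection{The Far Case}

Here we show that jumps are rare. To do so we reveal a random set of source bits, a device borrowed from the pinning method~\cite{montanari08}. Let $I$ contain each index independently with probability $\omega\in(0,1)$, independently of all else. The constants below do not depend on $\omega$.

Put $\Pi_i=\{1,\ldots,i-1\}\cup(I^c\setminus\{i\})$. Define $\tilde\ell_i$ and $\tilde{\m{B}}_i$ in the same way as $\ell_i$ and $\m{B}_i$, but conditioning on $S_{\Pi_i}$ instead of $S_{<i}$. Apply the chain rule for $\sK$ with $I^c$ revealed first and $I$ revealed next, in increasing order. As in~\eqref{eq:bad}, this gives $\sum_i\Pr(i\in I,\,Y\in\tilde{\m{B}}_i)\le c\,\sK$. The event $\{i\in I\}$ is independent of $(\Pi_i,S,Y)$, so
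\begin{align}
\sum_i\Pr(Y\in\tilde{\m{B}}_i)\le c\,\sK/\omega.\label{eq:bad2}
\end{align}
Call a jump $(y,j)$ \emph{strong} if also $y,y^{\oplus j}\notin\tilde{\m{B}}_i$. Let $\m{A}_i$ consist of $\m{B}_i$, $\tilde{\m{B}}_i$ and all points with a strong jump. The last assertion of Lemma~\ref{lem:iso} applies for each $I$, and~\eqref{eq:loop} holds after averaging over $I$.

Let $\xi_{ij}$ indicate that $(Y,j)$ is a strong jump for the index $i$. It is a function of $(I,Y,S_{\Pi_i})$. Let $\chi_j$ indicate that the maximum a posteriori estimate of $X_j$ from $(I,Y,S_{I^c})$ is wrong. We claim that
\begin{align}
\E\xi_{ij}\le c\,\E[\gamma_{ij}^2\chi_j].\label{eq:jump}
\end{align}
Suppose that $\xi_{ij}=1$. Then $\gamma_{ij}^2\ge1/c$ by~\eqref{eq:grad}. Also, $|\tilde\ell_i(Y)-\tilde\ell_i(Y^{\oplus j})|$ is within $2\tau$ of $2\lambda$, and so is at least $2\tau$ away from both $0$ and $2\mu$. If $X_j$ were nearly deterministic given $(Y,S_{\Pi_i},S_i=v)$ for both values of $v$, then the analogue of~\eqref{eq:llr} would put this difference near $0$ or $2\mu$. Hence, for some $v$, both values of $X_j$ have conditional probability at least $1/c$. This $v$ itself has conditional probability at least $1/c$, since $Y\notin\tilde{\m{B}}_i$. The estimate defining $\chi_j$ is a function of $(I,Y,S_{\Pi_i},S_i)$. So $\E[\chi_j|I,Y,S_{\Pi_i}]\ge1/c$ whenever $\xi_{ij}=1$, and~\eqref{eq:jump} follows.

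Apply Lemma~\ref{lem:exchange} to a pattern that attains $e^*$. Its entries are constant, so all $b_j$ vanish. The maximum a posteriori estimate is at least as good as a posterior sample. Averaging over $I$ thus gives $\sum_j\E\chi_j\le c(\sK+\omega e^*)$. The same lemma with $I=[m]$ gives $\E\,d_H(X,X')\le c(\sK+e^*)$. Next, two applications of~\eqref{eq:bessel} give
\begin{align*}
\E\Big(\sum_i\gamma_{ij}^2\Big)^2\le2\,\E\sum_i\gamma_{ij}^2\sum_{l\ge i}\gamma_{lj}^2\le2\,\E\sum_i\gamma_{ij}^2\le2\,\E\Var(X_j|Y)=4\Pr(X_j\ne X_j').
\end{align*}
By~\eqref{eq:jump} and the Cauchy--Schwarz inequality,
\begin{align*}
\sum_{i,j}\E\xi_{ij}\le c\sqrt{(\sK+\omega e^*)(\sK+e^*)}\le c(\sK+\omega e^*)/\sqrt\omega .
\end{align*}
Substituting this bound, \eqref{eq:bad} and~\eqref{eq:bad2} into~\eqref{eq:loop}, we obtain
\begin{align*}
e^*\le c\sqrt\Theta\,\big(\sK/\omega+\sqrt\omega\,e^*\big)+c(e^*+\sK)/\sqrt\Theta .
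\end{align*}
Choose first a large constant $\Theta$ and then a small constant $\omega$. This gives $e^*\le c\,\sK$ and completes the proof of Theorem~\ref{thm:structure}.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:main}

Throughout this section $r_0$ is large, $\Phi=\Phi(m,n)$, and
\begin{align*}
\Lambda=\log k_*,\qquad\varepsilon=\frac{\log\Lambda}{\Lambda},\qquad\alpha=\frac{C^2r^2}{2V},\qquad\beta=\sqrt{V\Lambda}.
\end{align*}
Since $|r|^{5/4}\le k_1\le|r|^{3/2}$ and $|r|\le cm$, we have $\Lambda\asymp\log|r|$. It therefore suffices to show that $\lambda m\Delta^*=(1+\m{O}(\varepsilon))\Phi$. By the definition of $k_*$,
\begin{align}
2\alpha\ge\beta k_*^{3/2},\quad\text{with equality if }k_*<m.\label{eq:opt}
\end{align}
We treat two ranges separately.
\begin{itemize}
\item \emph{Large mismatch:} $|r|>m^{4/5}$. Then $k_*=m$ and $\Phi=\beta\sqrt n$.
\item \emph{Small mismatch:} $|r|\le m^{4/5}$. Then $|r|\le k_*^{4/5}$, and hence $\lambda/\mu=1+\m{O}(k_*^{-1/5})$ and
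\begin{align}
\Phi=(1+\m{O}(\varepsilon))\Big(\frac{\alpha}{k_*}-\frac\alpha m+\beta\sqrt{k_*}\Big).\label{eq:Phismall}
\end{align}
\end{itemize}
In both ranges $\Phi\asymp\sqrt{k_*\Lambda}$. Taylor's theorem gives
\begin{align}
\mu\big(D_0(C+t)-\delta\big)=-t+\frac{t^2}{2V}+\m{O}(|t|^3).\label{eq:taylor}
\end{align}
For small mismatch, taking $t=rC/m$ yields
\begin{align}
\mu m(D-\delta)=-rC+\frac\alpha m+\m{O}(k_*^{2/5}).\label{eq:Dexp}
\end{align}

\subsection{Converse}

The next lemma says that recoverable channel inputs force a back-off from capacity, even if their positions depend on the source. Its proof, in Appendix~\ref{app:backoff}, conditions on the noise weight as in~\cite{kop20}. It is a discrete version of the area-theorem argument in coding theory~\cite{mmru09}.

\begin{lemma}\label{lem:backoff}
For every code and every set $T\subseteq[n]$ that is a function of $S$,
\begin{align*}
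\sJ\ge(1-c\varepsilon)\beta\,\E\sqrt{|T|}-c\sqrt{k_*/\Lambda}-\frac c\Lambda\,\E\#\{j\in T:X_j\ne X_j'\}.
\end{align*}
\end{lemma}

Take an optimal code. We may assume that $\lambda m\Delta^*\le\Phi$, so that $\sJ,\sK\le\Phi$ by~\eqref{eq:gap}. Let $U$ be given by Theorem~\ref{thm:structure}, and write $N=N(U)$, $N'=N(U')$ and $T=T(U)$. Lemma~\ref{lem:backoff} and the bound on~\eqref{eq:c} give
\begin{align}
\sJ\ge(1-c\varepsilon)\beta\,\E\sqrt{|T|}-c\varepsilon\Phi.\label{eq:Jlow}
\end{align}
In particular, $\E\sqrt{|T|}\le c\sqrt{k_*}$.

\emph{Large mismatch.} Here $|\delta-D|\ge m^{-1/5}/c$, so the bound on~\eqref{eq:e} gives $\E|N|\le cm^{9/10}\sqrt\Lambda$. Since $\sqrt{|T|}\ge\sqrt n\,(1-|N|/n)$, inequality~\eqref{eq:Jlow} yields $\lambda m\Delta^*\ge\sJ\ge(1-c\varepsilon)\Phi$.

\emph{Small mismatch.} We now use~\eqref{eq:L} with $p=\delta$. By~\eqref{eq:Dexp},
\begin{align}
\sJ+\sK_\delta=\E L_\delta=rC+\mu(\E A-m\delta)=\mu m\Delta^*+\frac\alpha m+\m{O}(k_*^{2/5}).\label{eq:gapdelta}
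\end{align}
The right side is at most $ck_*^{3/5}$. Since $\E e^{-L_\delta}=1$, we also have $\E|L_\delta|\le\E L_\delta+2\le ck_*^{3/5}$.

Let $K=m-|N'|$ and $\Xi=\mu(A_{[m]\setminus N'}-\delta K)$. Note that $K+r$ has the same law as $|T|$. We first show that $\Xi$ is close to $-rC$. Splitting~\eqref{eq:L} according to $U$ gives
\begin{align*}
L_\delta=rC+\mu\big(A_{N^c}-\delta|N^c|\big)-\mu\big(B_T-\delta|T|\big)+\mu(A_N-B_{T^c}).
\end{align*}
Suppose that $i\in N$, that $f_i(Y)=U_i(Y)$, and that $U_i(X)=S_i$. Then bit $i$ is decoded wrongly exactly when the channel reverses the coordinate used by $U_i$. So $\E|A_N-B_{T^c}|\le c\,\sK$, by the bounds on~\eqref{eq:a} and~\eqref{eq:d}. Replacing $N$ by $N'$ in the second term changes it by at most $c\,\sK$ in mean absolute value, by the bound on~\eqref{eq:b}. Finally, $\E|B_T-\delta|T||\le\E\sqrt{|T|}$, since $T$ is independent of the noise. Altogether,
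\begin{align}
\E|\Xi+rC|\le ck_*^{3/5}.\label{eq:Xi}
\end{align}

Put $\bar K=\max\{K,k_*/3\}$ and $t=-rC/(V\bar K)$, so that $|t|\le ck_*^{-1/5}$. Given $(Y,S')$, the set $N'$ and the number $t$ are fixed, and $S$ has law $P(\cdot|Y)$. If $S$ had the law $Q_\delta(\cdot|f(Y))$ instead, then $\Xi$ would be a sum of $K$ independent, bounded, centered variables of variance $V$. Its cumulant generating function at $t$ would be at most $\bar K(Vt^2/2+c|t|^3)$. The Donsker--Varadhan inequality states that the divergence of $P$ from $Q$ is at least $\E_P\varphi-\log\E_Qe^\varphi$. Apply it conditionally with $\varphi=t\,\Xi$, and then use~\eqref{eq:Xi}:
\begin{align}
\sK_\delta\ge\E\Big[t\,\Xi-\bar K\Big(\frac{Vt^2}2+c|t|^3\Big)\Big]\ge\E\frac{\alpha}{\bar K}-ck_*^{2/5}.\label{eq:Klow}
\end{align}
Combine~\eqref{eq:Jlow}, \eqref{eq:gapdelta} and~\eqref{eq:Klow}. Since $\bar K\le m$ and $\sqrt{K+r}\ge\sqrt K-\sqrt{|r|}$, we obtain
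\begin{align*}
\mu m\Delta^*\ge(1-c\varepsilon)\,\E\Big[\frac\alpha{\bar K}-\frac\alpha m+\beta\sqrt K\Big]-c\varepsilon\Phi .
\end{align*}
By~\eqref{eq:opt}, the function $\alpha/k+\beta\sqrt k$ attains its minimum over $0<k\le m$ at $k_*$. If $K<k_*/3$, then~\eqref{eq:opt} gives $\alpha/\bar K=3\alpha/k_*\ge\alpha/k_*+\beta\sqrt{k_*}$. In every case, therefore, $\alpha/\bar K+\beta\sqrt K\ge\alpha/k_*+\beta\sqrt{k_*}$. By~\eqref{eq:Phismall}, $\lambda m\Delta^*\ge(1-c\varepsilon)\Phi$.

\subsection{Achievability}

The scheme is ordinary time sharing between uncoded transmission and separation. Let $k=\lfloor k_*\rfloor$ and $n'=k+r$. Send $m-k$ bits uncoded, and use the remaining $n'$ channel uses for the other $k$ bits. Put
\begin{align*}
\Gamma=\sqrt{Vn'(\Lambda+2\log\Lambda)},\qquad\sM=\lfloor e^{n'C-\Gamma}/k\rfloor,\qquad R=(\log\sM)/k .
\end{align*}
The rate $R$ stays in a compact subset of $(0,\log2)$.

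With uniform inputs, the information density of $n'$ channel uses is $n'C-\mu(B'-n'\delta)$, where $B'$ is $\mathrm{Binomial}(n',\delta)$. By Feinstein's lemma~\cite{feinstein54}, there is a channel code with $\sM$ codewords whose maximal error probability is at most $1/k$ plus the probability that this density does not exceed $\log(\sM k)$. By Bernstein's inequality, the error probability is thus at most
\begin{align*}
\Pr\big(\mu(B'-n'\delta)\ge\Gamma\big)+\frac1k\le\frac{c}{\Lambda\sqrt{k_*}}.
\end{align*}

For the source code, let $w$ be the least nonnegative integer with $k(\log2-h_b(w/k))\le\log\sM-2\log(k+1)$. Then $w=kD_0(R)+\m{O}(\Lambda)$. A Hamming ball of radius $w$ has at least $e^{kh_b(w/k)}/(k+1)$ points. So $\sM$ such balls with independent uniform centers miss a given point with probability at most $e^{-(k+1)}$. Some choice of centers therefore has expected distortion at most $w+1$. A channel decoding error costs at most $k$ bit errors, and so
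\begin{align}
m\Delta^*\le(m-k)\delta+kD_0(R)-mD+c\sqrt{k_*}/\Lambda.\label{eq:ach}
\end{align}

For large mismatch we have $k=m$ and $R=\rho C-(\Gamma+\m{O}(\Lambda))/m$. Since $D_0'(\rho C)=-1/\lambda$, it follows that $\lambda m(D_0(R)-D)=\Gamma+\m{O}(\Lambda)=(1+\m{O}(\varepsilon))\Phi$.

For small mismatch we have $R=C+(rC-\Gamma+\m{O}(\Lambda))/k$, and~\eqref{eq:taylor} gives
\begin{align*}
\mu k(D_0(R)-\delta)=-rC+\Gamma+\frac{\alpha}{k_*}+\m{O}(k_*^{2/5}).
\end{align*}
Subtract~\eqref{eq:Dexp} and use~\eqref{eq:Phismall}. In both ranges, \eqref{eq:ach} yields $\lambda m\Delta^*\le(1+c\varepsilon)\Phi$. This proves Theorem~\ref{thm:main}.

\medskip
\begin{pf}[Proof of Corollary~\ref{cor:regimes}]
By definition, $k_1^3\log k_1=(r/r_c)^4\,m^3\log m$. If $|r|\ge r_c$, then $k_*=m$ and $\Phi=\sqrt{Vn\log m}$, which gives part~3. In the other two parts $\lambda\to\mu$ and $k_*\sim k_1$, so~\eqref{eq:opt} and~\eqref{eq:Phismall} give $\Phi\sim\frac32\sqrt{Vk_1\log k_1}-\alpha/m$. In part~2, $k_1\sim a^{4/3}m$ and $\alpha/m\sim\frac12a^2\sqrt{Vm\log m}$. In part~1, $k_1/m\to0$, so the term $\alpha/m$ is negligible. Moreover $\sqrt{Vk_1\log k_1}=(C^2r^2\log k_1)^{1/3}$ and $\log k_1\sim\frac43\log|r|$, which gives~\eqref{eq:law}.
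\end{pf}

\section{Discussion: The Threshold Effect and the Remaining Cases}
\label{sec:discuss}

Kochman, Ordentlich and Polyanskiy~\cite{kop20} attributed the factor $\sqrt{\log n}$ between their converse and the performance of separation to the threshold effect of digital codes. They asked whether all good schemes suffer from it. For the binary symmetric pair, Theorem~\ref{thm:structure} and Lemma~\ref{lem:backoff} show that its cost cannot be avoided: the channel uses that are not uncoded pay the same back-off as a digital code. The cost can only be confined to fewer coordinates. Doing so improves the leading term when $|r|$ is below $r_c$ by at least a constant factor.

Theorem~\ref{thm:main} does not determine the gap when $r$ is a fixed nonzero integer. Nor does it cover sequences along which $\delta$ or $D$ tends to $0$ or $1/2$. The proof of Theorem~\ref{thm:structure} uses the binary alphabets and the bounded likelihood ratios in~\eqref{eq:flip}. We make no claim for other sources or channels, such as the erasure channel.

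\appendices

\section{Proof of Lemma~\ref{lem:iso}}
\label{app:iso}

All expectations are under $\pi$. Let $\bar y=\E Y$, $v=1-\theta^2$ and $\eta=\E[\Ind_{\m{A}}(1+|\nabla g|)]$. If $a_j$ does not depend on $y_j$, then for every $\phi$,
\begin{align}
\E[(Y_j-\bar y_j)a_j\phi]=v\,\E[a_j\partial_j\phi].\label{eq:parts}
\end{align}
The functions $\prod_{j\in J}(y_j-\bar y_j)$ form an orthogonal basis. The operator $\m{N}\phi=\sum_j(y_j-\bar y_j)\partial_j\phi$ multiplies each of them by its degree $|J|$. For a function $\psi$, let $\phi_\psi=\int_0^\infty(e^{-t\m{N}}\psi-\E\psi)\,dt$. Then $\m{N}\phi_\psi=\psi-\E\psi$, and~\eqref{eq:parts} gives
\begin{align}
\Cov(G,\psi)=v\,\E\langle\nabla G,\nabla\phi_\psi\rangle\quad\text{for every }G.\label{eq:cov}
\end{align}

We first recall a standard semigroup gradient estimate; see, e.g.,~\cite{ivv20} for the underlying representation. Extend $\psi$ multilinearly to $[-1,1]^n$. Then $e^{-t\m{N}}\psi(y)=\psi(z)$, where $z=e^{-t}y+(1-e^{-t})\bar y$. Bessel's inequality, under the product measure with mean $z$, gives $\sum_j(1-z_j^2)(\partial_j\psi(z))^2\le\|\psi\|_\infty^2$. Since $1-z_j^2\ge2\delta(1-e^{-t})$, at every point we have
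\begin{align}
|\nabla\phi_\psi|\le\|\psi\|_\infty\int_0^\infty\frac{e^{-t}\,dt}{\sqrt{2\delta(1-e^{-t})}}\le c\|\psi\|_\infty.\label{eq:semigroup}
\end{align}

Write $\nabla g=a+w$, where $a_j(y)=\partial_jg(y)$ if $y,y^{\oplus j}\notin\m{A}$, and $a_j(y)=0$ otherwise. Neither $a_j$ nor $w_j$ depends on $y_j$. By hypothesis, the vector $a(y)$ has at most one nonzero entry, and that entry is $\pm1$. Since $\pi(y^{\oplus j})\le e^\mu\pi(y)$, estimate~\eqref{eq:semigroup} gives
\begin{align}
|\E\langle w,\nabla\phi_\psi\rangle|\le(1+e^\mu)\,\E\Big[\Ind_{\m{A}}\sum_j|\partial_jg|\,|\partial_j\phi_\psi|\Big]\le c\,\eta\|\psi\|_\infty.\label{eq:w}
\end{align}

We now show that $a$ is nearly constant. Let $F=\sum_j(y_j-\bar y_j)a_j$. At most one term is nonzero at each point, so $|F|\le2$ and $\E F^2=v\,\E|a|^2$. By~\eqref{eq:parts}, we have $\E F=0$ and $\E[Fg]=v\,\E|a|^2$. Use~\eqref{eq:cov}, \eqref{eq:w} and~\eqref{eq:parts} with $\psi=F$:
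\begin{align*}
\E F^2=\E[Fg]\le v\,\E\langle a,\nabla\phi_F\rangle+c\eta=\E[F\phi_F]+c\eta .
\end{align*}
If $F_d$ is the degree-$d$ part of $F$, this says that $\sum_{d\ge1}(1-1/d)\E F_d^2\le c\eta$. Hence $\E F^2-\E F_1^2\le c\eta$. By~\eqref{eq:parts}, $F_1=\sum_j(y_j-\bar y_j)\E a_j$. So $\E|a-\E a|^2\le c\eta$.

Distinct values of $a$ are at distance at least one, so two independent copies of $a$ differ with probability at most $c\eta$. Some value $a^*$ of $a$ therefore satisfies $\pi(a\ne a^*)\le c\eta$. Under the last hypothesis of the lemma, $a\equiv0$ and $a^*=0$.

Put $G=g-\langle a^*,y\rangle$ and $\psi=\mathrm{sign}(G-\E G)$. By~\eqref{eq:cov}--\eqref{eq:w},
\begin{align*}
\E|G-\E G|=v\,\E\langle a-a^*+w,\nabla\phi_\psi\rangle\le c\eta .
\end{align*}
Also $\E|h-g|\le2\eta$, and $h-\langle a^*,y\rangle$ is integer valued. Let $\kappa$ be an integer nearest to $\E G$, and let $u=\kappa+\langle a^*,y\rangle$. Then $\pi(h\ne u)\le c\eta$. The function $u$ depends on at most one coordinate, so it takes each of its values with probability at least $\delta$. If $c\eta<\delta$, all these values must be $\pm1$, and hence $u\in\m{L}$. Otherwise the lemma holds with $u\equiv1$, after increasing the constant.

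\section{Proof of Lemma~\ref{lem:backoff}}
\label{app:backoff}

Condition on $S=s$, and write $\E_s$ for the conditional expectation. Let $t=|T|$ and $G=\#\{j\in T:X_j\ne X_j'\}$. We prove that
\begin{align}
\E_s\imath(Y)\ge(1-c\varepsilon)\beta\sqrt t-c\sqrt{k_*/\Lambda}-\frac c\Lambda\E_sG-2\,\E_se^{-\imath(Y)}.\label{eq:pointwise}
\end{align}
The lemma follows by averaging over $s$, because $\E e^{-\imath(Y)}=1$. If $t<k_*/\Lambda^2$, then~\eqref{eq:pointwise} follows from $\imath\ge-e^{-\imath}$. So assume that $t\ge k_*/\Lambda^2$.

The variable $B_T$ is $\mathrm{Binomial}(t,\delta)$. Let $p(w)$ be its mass function and $\sigma^2=t\delta(1-\delta)$ its variance. Put $z=\sqrt{\Lambda-4\log\Lambda}$, and let $\m{W}$ be the set of integers $w$ with $|w-t\delta|\le z\sigma$. For large $r_0$, the ratio $z^3/\sqrt t$ is small and $\m{W}\subseteq[0,t/2]$. The de Moivre--Laplace local theorem~\cite[Ch.~VII]{feller68} states that $p(w)$ is asymptotic to the normal density with mean $t\delta$ and variance $\sigma^2$, uniformly over $|w-t\delta|=o(t^{2/3})$. Therefore
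\begin{align}
p(w)\ge\frac{e^{-z^2/2}}{c\sqrt t}=\frac{\Lambda^2}{c\sqrt{tk_*}}\ge\frac{\Lambda}{ct}\ge\frac1t,\qquad w\in\m{W}.\label{eq:local}
\end{align}

Let $\varphi(w)=\E_s[\imath(Y)|B_T=w]$. If $y_j=x_j(s)$, then~\eqref{eq:flip} gives
\begin{align*}
\imath(y)-\imath(y^{\oplus j})=-\log\E\big[e^{-\mu y_jX_j'}\,\big|\,Y=y\big]\ge\mu-e^{2\mu}\Pr(X_j'\ne x_j(s)\,|\,Y=y).
\end{align*}
Reversing a uniformly chosen error-free coordinate in $T$ turns the law of $Y$ given $B_T=w$ into its law given $B_T=w+1$. For $w\in\m{W}$ there are at least $t/2$ such coordinates, so
\begin{align*}
\varphi(w)-\varphi(w+1)\ge\mu-\frac{2e^{2\mu}}t\,\E_s[G|B_T=w].
\end{align*}
Let $w_1=\max\m{W}$. Summing from $w$ to $w_1-1$ and using~\eqref{eq:local},
\begin{align}
\varphi(w)\ge\varphi(w_1)+\mu(w_1-w)-\frac c\Lambda\E_sG,\qquad w\in\m{W}.\label{eq:area}
\end{align}
The pointwise inequality $\imath\ge-\log t-e^{-\imath}/t$, together with $p(w_1)\ge1/t$, gives $\varphi(w_1)\ge-\log t-\E_se^{-\imath(Y)}$. By Chebyshev's inequality and the bound $\E_s[|B_T-t\delta|\,\Ind\{B_T\notin\m{W}\}]\le\sigma/z$,
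\begin{align*}
\mu\sum_{w\in\m{W}}p(w)(w_1-w)\ge\mu\Big((z\sigma-1)(1-z^{-2})-\frac\sigma z\Big)\ge(1-c\varepsilon)\beta\sqrt t .
\end{align*}
Multiply~\eqref{eq:area} by $p(w)$ and sum over $\m{W}$. On the event $B_T\notin\m{W}$, use $\imath\ge-e^{-\imath}$. Since $\log t\le\varepsilon\beta\sqrt t$ for large $r_0$, this proves~\eqref{eq:pointwise}.

\end{document}
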